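# Passes and Memory Needed for Condensed Nearest Neighbor Data Domain Description

Claude

*Autonomous unpublished manuscript*

**Abstract**—Angiulli's CNNDD algorithm condenses the reference set of a $k$-nearest-neighbor one-class classifier in two passes. It uses $O(mk)$ words of memory, where $m$ is the size of its first-pass subset plus that of a minimum consistent subset. This work determines how far these resources can be reduced. The rule has a fixed finite norm, data and distances have logarithmic precision, the input order is worst case, and the output is held in memory. For every fixed number $h\ge3$ of passes, memory $mk^{1/(h-2)}$ is shown to be necessary and sufficient, up to factors polylogarithmic in the data set size $n$. One pass requires $\Omega(n)$ bits. Thus, CNNDD cannot spare a pass, and its memory is essentially optimal even if a third pass is granted, whereas a fourth pass replaces $k$ with $\sqrt k$. The lower bounds hold for randomized algorithms in the Euclidean plane. The matching algorithm is randomized, never errs, and works with any distance.

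**Index Terms**—Data domain description, data condensation, nearest neighbor rule, data streams, lower bounds.

## 1 Introduction

The Nearest Neighbor Domain Description rule (NNDD) accepts an object if the $L_r$ norm of the distances to its $k$ nearest reference objects is at most $\theta$. A reference consistent subset is a subset of the reference set that gives the same decisions on all reference objects. Angiulli [1] introduced this notion together with the CNNDD algorithm, which is intended for disk-resident data. CNNDD reads the data twice and keeps heaps of $k$ neighbors for the retained objects whose status is in doubt.

Two questions arise: whether the second pass is needed, and whether further passes can replace the heaps. Both are answered here for finite $r$, which includes the value $r=1$ recommended in [1].

Let $m$ be the number of objects retained by the first pass of CNNDD plus the minimum size of a consistent subset. In fixed Euclidean dimension, $m$ is proportional to that minimum plus the number of outliers. Table 1 gives the worst-case memory needed to produce any consistent subset, counting the subset itself.

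| Passes | Memory | Attained by |
|---|---|---|
| 1 | $n$ | storing the data |
| 2 | $mk$ | CNNDD [1] |
| 3 | $mk$ | CNNDD [1] |
| 4 | $m\sqrt k$ | Section 5 |
| fixed $h\ge3$ | $mk^{1/(h-2)}$ | Section 5 |

TABLE 1. Optimal memory for fixed finite $r$ and logarithmic precision, up to polylogarithmic factors in $n$.

The exponent has a simple reading. One pass is spent in finding the doubtful objects and one in collecting their neighbors. Only the remaining $h-2$ passes can be used to decide which neighbors are needed.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 proves the lower bounds, Section 5 presents the matching algorithm, and Section 6 concludes.

## 2 Related Work

The relevant literature concerns condensation, selection in data streams, and covering in data streams.

The closest work is [1], which proves that minimizing a consistent subset is NP-hard, but gives no lower bound on passes or memory. Approximation of the minimum size has been studied for a related one-class rule [2] and for the labelled nearest neighbor rule [9]. We know of no earlier trade-off between passes and memory for NNDD condensation.

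Selecting the median of $k$ numbers in $h$ passes takes memory about $k^{1/h}$ [12], [10], [6]. Lemma 2 below adapts the reduction from tree pointer jumping to selection, for which see Chakrabarti, Cormode, and McGregor [6], so that it controls a sum. Those bounds concern a single selection problem. Here one positive instance is hidden among $\Theta(m)$ instances, and its neighbors must be returned. For this purpose, the conditioning and cut-and-paste techniques of Bar-Yossef et al. [4] are used. Guruswami and Onak [11] proved a related bound for the disjunction of pointer chasing problems.

Trade-offs for streaming set cover are given in [7] and, more recently, in [3]. The algorithm of Section 5 borrows decreasing greedy thresholds from Chakrabarti and Wirth [7] and the sampling of constraints from [8]. Lemma 5 is in the spirit of the knapsack cover inequalities [5]. The additional difficulty is that the objects to be covered are not known until the selection problems are solved. Running selection and covering one after the other would roughly double the number of passes.

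## 3 The NNDD Rule and the Cost of Condensation

Let $D$ be a sequence of $n\ge k$ distinct objects, and let $r$ be a fixed positive integer. The *cost* of $x$ for $p$ is $c_p(x)=\mathrm d(p,x)^r$. For $S\subseteq D$, the *score* $W_p(S)$ is the sum of the $k$ smallest costs in $S$, or $+\infty$ if $|S|<k$. As in [1], an object may be its own neighbor. The set $S$ *accepts* $p$ if $W_p(S)\le T$, where $T=\theta^r$.

The objects of $D$ accepted by $D$ are *inliers*, and the others are *outliers*. Deleting objects cannot decrease a score. Hence, $S$ is *consistent* exactly when it accepts every inlier. A minimum consistent subset is denoted by $O$.

The first pass of CNNDD builds a set $R$ by inserting each object that the current $R$ rejects. Thus, $R$ contains all outliers, accepts all of $D\setminus R$, and has at least $k$ objects. Define
$$m=|R|+|O|.$$
This is at most twice the size of the output of CNNDD. That algorithm stores only $R$ and $O(|R|)$ heaps of size $k$, so it uses $O(mk)$ words.

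**Lemma 1.** In a Euclidean space of fixed dimension, $m=\Theta(|O|+z)$, where $z$ is the number of outliers.

*Proof.* Clearly $m\ge|O|+z$. Put $\rho=\theta/k^{1/r}$ and take a grid with cells of diameter $\rho$. Any $k$ objects of a cell accept the whole cell, so $R$ has at most $k$ objects per cell. An inlier has at least $k/2$ objects of $O$ within distance $2\rho$, since otherwise its score exceeds $k\rho^r$. Each object of $O$ is that close to a bounded number of cells. Hence, the number of cells containing inliers is at most a constant times $|O|/k$. □

An $h$-pass algorithm reads $D$ in the same order $h$ times, and its output is determined by its final memory contents. Some such convention is needed, because copying $D$ to the output is always consistent.

An object occupies a word of $O(\log n)$ bits. In Section 5, the costs defining the rule are computed in fixed point with $O(\log n)$ bits, so they can be regarded as integers bounded by $n^{O(1)}$. The lower bounds hold both for exact distances and for sufficiently precise costs of this kind.

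## 4 Lower Bounds

**Theorem 1.** Fix a finite $r$ and $h\ge3$, and let $k$ be sufficiently large. Consider randomized algorithms that return a consistent subset with probability at least $2/3$, on data in the Euclidean plane with integer coordinates bounded by $n^{O(1)}$.

1. For every $J\ge1$, there is a family of data sets with $m=\Theta(Jk)$ on which $h$ passes require $\Omega(mk^{1/(h-2)})$ bits. In particular, two or three passes require $\Omega(mk)$ bits.
2. There are families with $m=\Theta(k)$ and arbitrarily large $n$ on which one pass requires $\Omega(n)$ bits.

Throughout the section $q=h-2$, and constants may depend on $q$ and $r$.

### 4.1 Encoding trees by sums

Consider a complete tree in which each internal node has children $0,\dots,t$. An internal node is labelled with a pointer to a child, and a leaf with a bit. The *answer* of the tree is the bit reached by following the pointers from the root. Let $K_0=1$ and $K_{\ell+1}=(2t+1)K_\ell+1$.

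**Lemma 2.** A tree of depth $\ell\le q$ can be encoded by $2K_\ell$ integers in $[0,B_\ell]$, where $B_\ell=t^{O(1)}$, with the following properties.

- Each node contributes a fixed number of integers, determined by its position and label.
- The sum of all the integers is independent of the labels.
- The $K_\ell$ smallest integers sum to a constant minus the answer.

*Proof.* A leaf with bit $y$ contributes $1-y$ and $1+y$.

For depth $\ell+1$, encode the subtrees and shift the integers of subtree $j$ by $jB_\ell$. A root pointing to $j$ contributes $2(t-j)K_\ell+1$ *low* integers, each at most $0$, and $2jK_\ell+1$ *high* integers, each at least $(t+1)B_\ell$.

The $K_{\ell+1}$ smallest integers are then the low ones, those of subtrees $0,\dots,j-1$, and the lower half of subtree $j$. Apart from the low integers, their sum is $g(j)$ minus the answer, where $g(j)\ge0$ depends only on $j$. Set one low integer to $-g(j)$ and the others to $0$. Set the high integers to $(t+1)B_\ell$, and increase one of them so that the total is independent of $j$. A final fixed shift makes all integers nonnegative. □

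Each tree of depth $q$ also receives a *payload* of $t$ bits $z_0,\dots,z_{t-1}$. Bit $z_s$ contributes the two integers $3s+1\pm z_s$, and the integers of Lemma 2 are shifted by $3t+1$. The resulting multiset, contained in some $[0,B]$ with $B=t^{O(1)}$, is the *code* of the tree.

Put $K=K_q+2t$. The $K$ smallest integers of a code sum to $C$ minus the answer, for a constant $C\ge1$. Deleting a payload integer raises this sum by at least $2$.

### 4.2 The data sets

Choose the largest $t$ with $K\le k/2$. Then $t=\Theta(k^{1/q})$ and $K=\Theta(k)$. Put
$$\kappa=k-K,\qquad u=J\kappa,\qquad N=t\kappa,\qquad \zeta=1/(N^2B).$$

Place $J$ *sites* on a line at spacing $10$. An index $i\in\{1,\dots,u\}$ specifies a site and a number $j\in\{1,\dots,\kappa\}$. There is one tree for each pair $(w,i)$, where $w\in\{1,\dots,t\}$. Let $e_{w,i}$ be the unit vector at angle $2\pi(jt+w)/N$. Relative to its site, each integer $c$ in the code of this tree is represented by the *code point*
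$$\left(\tfrac14+(1+\zeta c)^{1/r}\right)e_{w,i}.$$
One value $w$ is *active*. For this value, and for every $i$, an *observer* $p_i$ is placed at $e_{w,i}/4$ relative to its site.

The observers of a site form a regular $\kappa$-gon of diameter at most $1/2$. Their total cost for any one of them is therefore a constant $\Gamma$. A code point of tree $(w,i)$ costs $1+\zeta c\le1+N^{-2}$ for $p_i$. Every other code point is at distance at least
$$1+\tfrac14\bigl(1-\cos(2\pi/N)\bigr)\ge1+2N^{-2}.$$
Thus, the $k$ nearest neighbors of $p_i$ are the $\kappa$ observers of its site and the first $K$ points of its own code. Set
$$T=\Gamma+K+\zeta(C-\tfrac12).$$
It follows that **$p_i$ is an inlier exactly when tree $(w,i)$ has answer 1, and in that case every consistent subset contains all the payload points of this tree.** The payload can then be read from the subset.

Only data sets with exactly one inlier observer will be used as hard inputs. To estimate $m$, note that $\rho=(T/k)^{1/r}=\Omega(1)$. The code points of a site can be divided into a bounded number of sectors, each having diameter at most $\rho/2$ and at least $k$ points. The set $R$ has at most $k$ points per sector. Moreover, $k$ points per sector and the $k$ neighbors of the inlier observer form a consistent subset. Since there are $u-1$ outliers, $m=\Theta(u)$.

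The data are presented in blocks numbered $q+1,q,\dots,0,-1$, in this order. Block $q+1$ holds all payload points. For $0\le\ell\le q$, block $\ell$ holds the points contributed by nodes of depth $\ell$. Block $-1$ holds the observers. Each block depends only on its own labels, the label of the last block being $w$.

All comparisons with $T$ used above have margin at least $\zeta/2$. Hence, the points can be rounded to a grid of spacing $n^{-O(1)}$, made distinct by small offsets depending only on their positions in the sequence, and scaled to integers. The same margin permits rounding the costs.

### 4.3 The information available after each pass

A node of depth $q-1$ is called a *twig*. The *null distribution* is defined by the following independent choices.

The active value, and all pointers above the twigs, are uniform in $\{1,\dots,t\}$. Payload bits are uniform. Each twig $v$ draws a uniform $s_v\in\{1,\dots,t\}$. Its leaf $0$ has bit $0$, its leaf $s_v$ has bit $x_v$, and its other leaves have uniform bits. The twig points to $s_v$ if $y_v=1$, and to $0$ if $y_v=0$. The pair $(x_v,y_v)$ is drawn according to one of two equally likely types:

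- type X: $x_v$ is uniform and $y_v=0$;
- type Y: $x_v=0$ and $y_v$ is uniform.

The bit reached from $v$ is $x_vy_v$, so all answers are $0$.

Let $i$ be an independent uniform index. Let $v_\ell$ be the node of depth $\ell$ on the pointer path of tree $(w,i)$, and put $v=v_{q-1}$. The distribution $Q^{ab}$ is obtained by overwriting $(x_v,y_v)$ with $(a,b)$. The hard distribution is $Q^{11}$. As a distribution of $i$ and the data, the null distribution equals
$$\tfrac12Q^{00}+\tfrac14Q^{10}+\tfrac14Q^{01}.\tag{1}$$

Take an algorithm with $q+2$ passes and $M$ bits of memory. Fix its random choices so that it succeeds with probability at least $2/3$ under $Q^{11}$. Its *transcript* lists the memory contents after each block, and has at most $(q+2)(q+3)M$ bits. For $0\le\ell\le q+1$, let $\Pi_\ell$ be the transcript through block $\ell$ of pass $\ell+1$.

The inputs producing a given transcript prefix form a Cartesian product over the blocks. Therefore, independent blocks remain independent when a prefix is given, and the conditional law of a block changes only when that block is read. This is called the *product property* below.

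Let $\Lambda$ list the types of all twigs and the values $s_{v'}$ of the twigs $v'$ of type Y. Under the null distribution, all labels and payload bits are independent given $\Lambda$. For one of them, say $X$ in block $\ell$, define its *bias* $\beta(X)$ as the total variation distance between its law given $\Lambda$ and its law given $(\Lambda,\Pi_\ell)$. Independence and Pinsker's inequality give
$$\mathbb E\sum_{X\text{ in block }\ell}\beta(X)^2\le\sum_X I(X;\Pi_\ell\mid\Lambda)\le(q+2)(q+3)M.$$
By the Cauchy–Schwarz inequality, any set $\mathcal X$ of $ut$ labels or payload bits from one block, even if chosen depending on the input, satisfies
$$\mathbb E\,\frac1{ut}\sum_{X\in\mathcal X}\beta(X)\le\varepsilon,\qquad\text{where }\ \varepsilon=\sqrt{\frac{(q+2)(q+3)M}{ut}}.\tag{2}$$

**Lemma 3.** Under the null distribution, $\mathbb E\,\beta(v_\ell)\le(\ell+1)\varepsilon$ for $0\le\ell\le q-1$.

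*Proof.* The pair $(w,i)$ is independent of $(\Lambda,\Pi_0)$, because the observers have not yet been read. Thus, (2) applied to the $ut$ roots proves the case $\ell=0$.

For $\ell\ge1$, condition on $\Lambda$, $\Pi_\ell$, $i$, and the identity of $v_{\ell-1}$. This identity depends only on $i$ and on blocks numbered below $\ell-1$. Block $\ell-1$ is not read between $\Pi_{\ell-1}$ and $\Pi_\ell$. By the product property, the pointer of $v_{\ell-1}$ is therefore within total variation $\beta(v_{\ell-1})$ of uniform.

Biases lie in $[0,1]$, so $\mathbb E\,\beta(v_\ell)$ is at most $\mathbb E\,\beta(v_{\ell-1})$ plus the expected average bias of children $1,\dots,t$ of $v_{\ell-1}$. As $i$ varies, these are $ut$ distinct nodes, and (2) bounds the second term by $\varepsilon$. □

Let $\Xi$ consist of $i$, $w$, $v$, $s_v$, and $\Lambda$ without its entry for $v$. Let $P^{ab}$ be the law of $(\Xi,\Pi_q)$ under $Q^{ab}$.

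**Lemma 4.** $\mathrm{TV}(P^{01},P^{11})\le9\sqrt{q\varepsilon}$.

*Proof.* If a uniform bit selects one of two laws for an observation, the expected bias of the bit given the observation is half the total variation distance between the laws.

Given that $v$ has type Y, the bit $y_v$ selects between $P^{00}$ and $P^{01}$. Its bias given $(\Xi,\Pi_q)$ is $\beta(v)$, by the product property and because the twigs are not read between $\Pi_{q-1}$ and $\Pi_q$. Hence,
$$\mathrm{TV}(P^{00},P^{01})=2\,\mathbb E[\beta(v)\mid\text{type Y}]\le4q\varepsilon.$$

Given type X, the bit $x_v$ selects between $P^{00}$ and $P^{10}$. In this case $s_v$ is uniform and independent of $\Lambda$, $i$, and the data. Applying (2) to leaves $1,\dots,t$ of the $u$ possible twigs $v$ gives
$$\mathrm{TV}(P^{00},P^{10})\le4\varepsilon.$$

The law of $\Xi$ does not depend on $(a,b)$. Given $\Xi$, the blocks are independent, $a$ affects only the leaves, and $b$ affects only the twigs. Thus, $P^{00}P^{11}=P^{01}P^{10}$ pointwise. For the Hellinger distance $H$, this yields $H(P^{00},P^{11})=H(P^{01},P^{10})$. Using the triangle inequality and $H^2\le\mathrm{TV}$,
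$$H(P^{01},P^{11})\le2H(P^{00},P^{01})+H(P^{00},P^{10})\le6\sqrt{q\varepsilon}.$$
The claim follows from $\mathrm{TV}\le\sqrt2H$. □

*Proof of Theorem 1.* (Several passes) Let $\bar\beta$ be the average bias of the $t$ payload bits of tree $(w,i)$. The payload block is independent of everything else. Given $\Pi_{q+1}$, it is uniform on its factor of the Cartesian product, under each of the distributions considered. So $\bar\beta$ is a fixed function of $(w,i,\Pi_{q+1})$.

By (2), its null expectation is at most $\varepsilon$. By (1), its expectation under $Q^{01}$ is at most $4\varepsilon$.

Given $(\Xi,\Pi_q)$, the blocks other than the leaf block have the same law under $Q^{01}$ and $Q^{11}$. Only these blocks are read between $\Pi_q$ and $\Pi_{q+1}$. Lemma 4 therefore gives
$$\mathbb E_{Q^{11}}\,\bar\beta\le4\varepsilon+9\sqrt{q\varepsilon}.$$

Under $Q^{11}$, condition on $i$, on $\Pi_{q+1}$, and on all blocks except the payload. The payload is never read again, so the output is now fixed. A consistent output reveals every payload bit of tree $(w,i)$, and a bit of bias $\beta$ is guessed with probability at most $1/2+\beta$. Hence, the conditional probability of success is at most $1/2+\bar\beta$. It follows that
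$$\tfrac16\le4\varepsilon+9\sqrt{q\varepsilon}.$$
Thus, $\varepsilon=\Omega(1)$ and $M=\Omega(ut)=\Omega(mk^{1/q})$.

(One pass) Take $q=J=1$, but let $w$ range over an arbitrarily large number $V$ of values, with $N=V\kappa$. Then $m=\Theta(k)$, and there are $uVt=\Theta(n)$ payload bits. The memory contents after the payload block are independent of $(w,i)$. The argument for (2) bounds the expected average bias of the required payload by $\sqrt{M/(uVt)}$. As above, this must be at least $1/6$. □

By Markov's inequality, the same bounds hold for the expected memory of algorithms that never err.

## 5 A Matching Condensation Algorithm

**Theorem 2.** In the model of Section 3, for any distance, finite $r$, and $h\ge3$, there is a randomized polynomial-time algorithm with at most $h$ passes that always returns a consistent subset. Its expected memory, including the output, is $O(mk^{1/(h-2)}\log^3n)$ words.

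Put $q=h-2$. It can be assumed that $q\le1+\log_2k$, since additional passes change the bound only by a constant. Let
$$t=2\lceil k^{1/q}\rceil,\qquad \Delta_i=t^{q-i}.$$

For a given $p$, objects are ranked by cost, with ties broken by position. The first $k$ objects form $N_p$. For an inlier $p$, the *deficit* $\mathrm{def}_p(S)$ is the least number of objects whose addition makes $S$ accept $p$. The subscript $p$ is dropped when it is clear, and $x_+=\max(x,0)$.

### 5.1 Two properties of the score

The first property bounds the deficit when the $k$th neighbor is known only approximately. Let $\gamma$ be the cost of an object of rank in $[k,k+\Delta]$, where $\Delta\ge1$ is an integer. Let $\sigma$ range over the $L=O(\log n)$ powers of two from $1$ to twice the bound on the costs. With $\mu=\gamma-\sigma$ and $\lambda=\gamma+\sigma$, define
$$a_\sigma(x)=\frac{(\lambda-c(x))_+-(\mu-c(x))_+}{2\sigma},\qquad
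b_\sigma=\frac{k\lambda-T-\sum_{x\in D}(\mu-c(x))_+}{2\sigma}.$$
The value $a_\sigma(x)$ lies in $[0,1]$ and is nonincreasing in the cost.

Let $A_{e,\sigma}(S)$ be the sum of the $e$ largest values of $a_\sigma$ in $S$, padded with zeros. The gain from adding $x$ is the positive part of $a_\sigma(x)$ minus the $e$th largest value. So gains do not increase as $S$ grows, and do not decrease as $e$ grows.

**Lemma 5.** Let $p$ be an inlier and $|S|\ge k$. If $S$ accepts $p$, then $A_{k,\sigma}(S)\ge b_\sigma$ for every $\sigma$. In all cases,
$$\mathrm{def}_p(S)\le\Delta+4\max_\sigma\bigl(b_\sigma-A_{k,\sigma}(S)\bigr)_+.\tag{3}$$

*Proof.* Let $F$ consist of the first $k$ objects of $S$. Expanding the definitions gives
$$2\sigma\bigl(b_\sigma-A_{k,\sigma}(S)\bigr)=W_p(S)-T-\sum_{x\in F}(c(x)-\lambda)_+-\sum_{x\in D\setminus F}(\mu-c(x))_+.\tag{4}$$
This proves the first assertion.

List $F\setminus N_p$ by decreasing rank, with costs $\alpha_1\ge\dots\ge\alpha_s$. Let $\beta_1\le\dots\le\beta_s$ be the costs in $N_p\setminus F$. The deficit is at most $s$. Put $j=\mathrm{def}_p(S)-\Delta$, and assume $j\ge1$, since otherwise (3) is immediate. As $j$ exchanges do not suffice for acceptance,
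$$W_p(S)-T>\sum_{l\le j}(\alpha_l-\beta_l).\tag{5}$$

The object of cost $\alpha_j$ has rank at least $k+s+1-j>k+\Delta$, so $\beta_j\le\gamma\le\alpha_j$. Moreover, $g=\alpha_j-\beta_j$ is positive. Otherwise all later differences would vanish, and (5) would give $W_p(D)>T$.

Choose $\sigma$ with $g\le\sigma<2g$. Then $\mu\le\beta_j$ and $\lambda\ge\alpha_j$. Only the first $j$ exchanged pairs can contribute to the two sums in (4). By (5), the right side of (4) exceeds
$$\sum_{l\le j}\bigl(\min(\alpha_l,\lambda)-\max(\beta_l,\mu)\bigr)\ge jg.$$
Thus, $b_\sigma-A_{k,\sigma}(S)>j/4$. □

The second property allows covering to begin before the inliers are known. It says that an inlier which is hard to recognize must have almost all its nearest neighbors in $O$.

A *$\Delta$-bracket* is a pair of objects $lo,hi$ with ranks in $[k-\Delta,k]$ and $[k,k+\Delta]$, respectively. A dummy object of rank and cost $0$ may serve as $lo$. Put
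$$U_p=\sum_{\mathrm{rank}(x)\le\mathrm{rank}(lo)}c(x)+\bigl(k-\mathrm{rank}(lo)\bigr)c(hi).$$
The object $p$ is *certified* if $U_p\le T$. Since $W_p(D)\le U_p$, a certified object is an inlier.

**Lemma 6.** If an inlier $p$ is not certified by a $\Delta$-bracket, then $|N_p\setminus O|\le3\Delta$.

*Proof.* Let $\lambda=c(hi)$ and $g=\lambda-c(lo)$. Suppose that $O$ omits $j$ objects of rank at most that of $lo$. At most $2\Delta$ objects follow $lo$ without following $hi$. Therefore,
$$U_p>T\ge W_p(O)\ge k\lambda-\sum_{x\in O}(\lambda-c(x))_+\ge U_p+(j-2\Delta)g.$$
So $j<2\Delta$. At most $\Delta$ objects of $N_p$ follow $lo$. □

### 5.2 The algorithm

The algorithm is outlined in Figure 1.

```
// — First pass —
compute R as in CNNDD; S = R; f_p = k for each p in R;
// — Refinement, one pass per round —
for i = 1 to q, do simultaneously
  Selection (i < q): narrow the bracket of each p in R;
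  Test      (i > 1): certify objects using the old brackets;
  Sampling:          classify a sample of R exactly;
  Growth    (i > 1): enlarge S, then update each f_p;
// — Last pass —
for each inlier p in R, collect its f_p nearest objects outside S;
return S together with the collected objects;
```
Fig. 1. Condensation with $q+2$ passes.

**1st phase: first pass.** The set $S$ is initialized to $R$, so only the inliers in $R$ need further attention. Each $p\in R$ receives the *budget* $f_p=k$, and its $lo$ is the dummy object.

**2nd phase: refinement.** In round $i$, for each $p\in R$, the number and total cost of the objects up to the old $lo$ are accumulated. Four tasks share the pass.

*Selection.* If $i<q$, a $\Delta_i$-bracket is computed. The deterministic summary of Zhang and Wang [13] uses $O(\eta^{-1}\log^3n)$ words and, for any requested rank $j$, returns an object whose rank differs from $j$ by at most $\eta j$. It is applied, with $\eta=1/(8t)$, to the objects following the old $lo$.

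Among these objects, the $k$th neighbor has rank $j=k-\mathrm{rank}(lo)\le\Delta_{i-1}$. Querying ranks $j\pm\Delta_i/2$ incurs error at most $\Delta_i/4$ and gives the new bracket. If the lower query is below $1$, the old $lo$ is kept. If the upper query is out of range, the object of rank $n$ is used.

*Test.* If $i>1$, the value $U_p$ is computed for the old bracket. No object is certified in round 1. By Lemma 6, or by $k\le\Delta_0$ when $i=1$, every inlier left uncertified in round $i$ satisfies
$$|N_p\setminus O|\le3\Delta_{i-1}.\tag{6}$$

*Sampling.* Each $p\in R$ is sampled independently with probability $1/\Delta_i$. For a sampled object, the first $\Delta_{i-1}$ objects following the old $lo$ are kept in a heap. This determines $W_p(D)$ and the $k$th neighbor of $p$. Since $\Delta_q=1$, all inliers are known after round $q$.

*Growth.* This task runs if $i>1$, and uses the brackets, certificates, sample, and budgets of round $i-1$. Put $\Delta=\Delta_{i-1}$ and $e=3t\Delta$, and let $S_0$ be the set $S$ at the start of the pass. For each $p$, take $\gamma=c(hi)$ in Section 5.1, and let $H_p$ contain the objects up to $hi$. Define
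$$\phi_{p,\sigma}(S)=\begin{cases}\min\{A_{k,\sigma}(S),\,A_{k,\sigma}(S_0)+f_p\}&\text{if $p$ is certified,}\\ A_{e,\sigma}(S\setminus H_p)&\text{otherwise.}\end{cases}$$
An incoming object $x\notin S$ is added to $S$ in either of two cases:

(i) it increases $\sum_{p\in R}\sum_\sigma\phi_{p,\sigma}(S)$ by at least $\Delta$;

(ii) it belongs to $N_p$ for some sampled, uncertified inlier $p$.

Both conditions can be checked from the stored data. The values $b_\sigma$ are accumulated during the pass. At its end, $f_p$ is replaced by the integer part of the right side of (3).

**3rd phase: last pass.** For each inlier $p\in R$, a heap collects its $f_p$ nearest objects outside $S$, or all of them if there are fewer. These objects are then added to $S$.

### 5.3 Consistency and memory

**Lemma 7.** After round $i$, every inlier $p\in R$ has $f_p\ge\mathrm{def}_p(S)$, and the expected sum of the budgets of these inliers is at most $13m\Delta_{i-1}$. Each round adds $O(mtL)$ objects to $S$ in expectation.

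*Proof.* Round 1 is immediate. For $i>1$, the first assertion is Lemma 5. The notation of the growth task is used in the rest of the proof.

(Added objects) During the pass, $\phi_{p,\sigma}$ increases by at most the old budget if $p$ is certified, and by at most $e$ otherwise. Certified objects are inliers. By induction, the expected number of additions under (i) is at most
$$L(13mt\Delta+me)/\Delta=16mtL.$$
By (6), each object responsible for additions under (ii) has at most $e$ neighbors outside $O$. The expected number of these additions is at most $|O|+me/\Delta\le m+3mt$.

(Budgets) Now let $S$ denote the set at the end of the pass. Define
$$G_{p,\sigma}=\sum_{x\in O\setminus S}\bigl(\phi_{p,\sigma}(S\cup\{x\})-\phi_{p,\sigma}(S)\bigr).$$
Each $\phi_{p,\sigma}$ is monotone and has diminishing gains. Every object outside $S$ failed (i) on arrival. Hence,
$$\sum_{p,\sigma}G_{p,\sigma}\le m\Delta.\tag{7}$$

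Suppose that $p$ is certified. By Lemma 5, $b_\sigma\le A_{k,\sigma}(S\cup O)$. Also $b_\sigma\le A_{k,\sigma}(S_0)+f_p$ for the old budget, since $f_p$ additions suffice for acceptance and each gains at most $1$. Thus,
$$b_\sigma\le\phi_{p,\sigma}(S\cup O)\le A_{k,\sigma}(S)+G_{p,\sigma}.\tag{8}$$

Suppose that $p$ is an uncertified inlier. Let $F$ be its first $k$ objects in $O$, and let $e'=|F\setminus H_p|$. By (6), $e'\le|N_p\setminus O|\le e$. Gains for $A_{e',\sigma}$ are no greater than those for $A_{e,\sigma}$, so
$$A_{e',\sigma}(S\setminus H_p)\ge\sum_{x\in F\setminus H_p}a_\sigma(x)-G_{p,\sigma}.$$
Join the objects counted on the left with $F\cap H_p\cap S$. This gives at most $k$ objects of $S$. By Lemma 5, $\sum_{x\in F}a_\sigma(x)\ge b_\sigma$. Since $|H_p\setminus N_p|\le\Delta$, it follows that
$$b_\sigma-A_{k,\sigma}(S)\le G_{p,\sigma}+\Delta+|(O\cap N_p)\setminus S|.\tag{9}$$

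Brackets and certificates do not depend on the random choices. If $x\in O$ belongs to $N_p$ for $d$ uncertified inliers $p\in R$, it escapes (ii) with probability $(1-1/\Delta)^d$. As $d(1-1/\Delta)^d\le\Delta$, the last terms of (9) have expected sum at most $m\Delta$.

Combining this with (3) and (7)–(9), the expected sum of the new budgets is at most
$$m\Delta+4(m\Delta+m\Delta+m\Delta)=13m\Delta.\qquad\square$$

*Proof of Theorem 2.* The output contains $R$, so it accepts $D\setminus R$. By Lemma 7, the last pass makes up the deficit of every inlier in $R$. Thus, the output is always consistent.

In each round, the summaries use $O(mt\log^3n)$ words, the counters use $O(mL)$, and the heaps of the sample use $O(m\Delta_{i-1}/\Delta_i)=O(mt)$ in expectation. This space is reused between rounds. Even summed over all rounds, the heaps use only $O(qmt)$ expected words.

The functions $\phi_{p,\sigma}$ are evaluated from $S$, one at a time, in polynomial time. The set $S$ has expected size $O(qmtL)$. The heaps of the last pass hold at most $13m\Delta_{q-1}=13mt$ objects in expectation. Since $q$ and $L$ are $O(\log n)$, the bound follows. □

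In particular, $O(\log k)$ passes suffice with expected memory $O(m\log^3n)$ words when $k\ge2$.

The restriction to finite $r$ in Theorem 1 is necessary. For $r=\infty$, define $R$, $O$, and $m$ by the corresponding rule. The second pass identifies the inliers of $R$ by counting their neighbors within distance $\theta$. In the same pass, an object is added to $S$ if it is within $\theta$ of at least $\sqrt k$ currently rejected objects of $R$. Each object of $R$ is counted at most $k$ times, so there are at most $m\sqrt k$ additions. Afterwards, each object of $O\setminus S$ is within $\theta$ of fewer than $\sqrt k$ rejected objects, so the deficits sum to at most $m\sqrt k$. Three passes and $O(m\sqrt k)$ words are therefore enough for the maximum norm.

## 6 Conclusions

For finite norms and logarithmic precision, the worst-case memory needed to compute and hold a reference consistent subset has been determined, up to polylogarithmic factors, for every fixed number of passes. CNNDD uses the fewest passes compatible with sublinear memory. A polynomial saving in $k$ over its memory is possible with four passes, and not with three.

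The lower bounds use a carefully ordered input whose doubtful objects have scores very close to the threshold. They do not settle the cost for randomly ordered data, or for subsets that may misclassify such borderline objects. Also open are the full trade-off for $r=\infty$ and the question whether Theorem 2 can be achieved deterministically.
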